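\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sign}{sign}

\title{Efficient Adversarially Robust Generalization\\ Requires More Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarially robust generalization can require far more data than standard generalization, and it is known that the extra data need not be labeled. The general results of this kind place no limit on computation. In this paper, we ask whether they survive in \emph{polynomial time}. We first prove that they hold for all efficiently samplable tasks if and only if (infinitely-often) one-way functions do not exist. If one-way functions exist, there is a threshold in the standard learning curve. When the standard error with $m$ labels decays as $m^{-a}$ with $a>1$, constantly many labels suffice. For every $a<1$, there are tasks on which unlabeled data cannot save an efficient learner even one percent of its labels. We further prove that the failure occurs for \emph{linear classifiers under $\ell_\infty$ perturbations}, assuming subexponential hardness of Learning with Errors. On our $d$-dimensional task, one label gives vanishing standard error, and one label with unlabeled data gives vanishing robust error if computation is free. Every efficient learner needs $d^{1-o(1)}$ labels to be noticeably more robust than a random guess, and a linear program that ignores unlabeled data matches this exponent. The lower bound holds even if the learner has an exact generative model of the inputs and may replace each label with any efficiently computable bit about the target.
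\end{abstract}

\section{Introduction}

Deep networks classify natural inputs accurately, yet a small and carefully chosen change to an input can alter their prediction \citep{szegedy}. The usual defense is adversarial training \citep{madry}, which fits the model to perturbed examples. Much of the robustness it achieves on the training set is lost at test time. Schmidt et al.\ \citep{schmidt} showed that such a loss can be unavoidable. In a $d$-dimensional Gaussian mixture, one example suffices for standard accuracy, while robust accuracy takes about $\sqrt d$ examples.

Zhai et al.\ \citep{zhai} argued that the missing examples need no labels. They bounded the robust risk by the standard risk plus a stability term that depends only on the input distribution. In the Gaussian mixture, they obtained a robust classifier from one label and the top principal component of an unlabeled sample. Concurrent works reached the same conclusion through self-training \citep{carmon,uesato}, and Attias et al.\ \citep{attias} extended it to arbitrary hypothesis classes.

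The Gaussian algorithms are fast. The general results, however, must minimize a nonconvex stability term, or a robust zero-one loss on pseudo-labels that contain mistakes. This can be difficult even when adversarial training on \emph{true} labels is a linear program. So the practical form of the claim does not follow from them. Suppose that a few labels give an accurate model, and that many labels give a robust model in polynomial time. Do a few labels and unlabeled data give a robust model in polynomial time?

In this paper, we answer this question for general tasks and for linear classifiers. We make three contributions.
\begin{itemize}
\item In Section~\ref{sec:general}, we prove that the answer is always yes exactly when one-way functions do not exist. When they do exist, we show that the critical exponent of the standard learning curve is $1$.
\item In Section~\ref{sec:linear}, we prove our main result. For linear classifiers with features of size $\sigma$ and a constant $\ell_\infty$ radius, efficient learners can need $\sigma^{2-o(1)}$ labels on tasks where one label is statistically enough. The exponent is optimal. At the scale $\sigma=d^{1/4}$ used in \citep{schmidt,zhai}, the $\sqrt d$ gap returns, and no polynomial amount of unlabeled data reduces its exponent.
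\item In Section~\ref{sec:algorithm}, we analyze a self-training algorithm that supplies the matching upper bounds and gives conditions under which unlabeled data does help efficiently.
\end{itemize}

\section{Related works}

\paragraph{Semi-supervised learning for adversarially robust generalization}
Beyond the Gaussian model, Ashtiani et al.\ \citep{ashtiani} and Attias et al.\ \citep{attias} bound the number of labels by the VC dimension or by a smaller parameter. The learner in \citep{attias} runs an agnostic robust learner on pseudo-labels, and the method of Blum et al.\ \citep{blum} also assumes a noise-tolerant subroutine. Montasser \citep{montasser26} and Hanneke and Shaeiri \citep{hanneke} recently showed that robust learning attains the classical worst-case VC rates, given a robust empirical risk minimizer. Robust halfspaces are efficiently learnable with clean labels or random label noise \citep{mgds}. To our knowledge, no earlier result shows that limited computation alone can raise the number of labels needed for semi-supervised robust learning.

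\paragraph{Computational limits of learning}
Bubeck et al.\ \citep{bubeck} and Degwekar et al.\ \citep{degwekar} construct tasks that are hard to learn robustly from any polynomial number of labeled examples. The latter also relate this hardness to one-way functions. Our tasks are easy once enough examples are labeled. We borrow from these works the device of a small coordinate that reveals the label. Gaps between statistical and computational sample complexity go back to Decatur et al.\ \citep{decatur} and Servedio \citep{servedio}. Releasing a key through rare examples, as in Theorem~\ref{thm:slow}, follows that line of work.

Agnostic learning of halfspaces is hard under random constraint satisfaction assumptions \citep{daniely} and lattice assumptions \citep{dkmr,tiegel}. Writing lattice decryption with polynomial thresholds is due to Klivans and Sherstov \citep{klivans}. Truncating to low degree at the price of a small error is the idea behind \citep{daniely,dkmr,tiegel}, and we use it in Lemma~\ref{lem:agree}. Those results give the learner no clean labels, and the secrets of the lattice instances have dimension only $d^{o(1)}$. We need hardness to survive nearly $d$ bits of clean supervision.

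\paragraph{Cryptographic tools}
We use the encryption scheme of Gentry et al.\ \citep{gpv}. The proof of Lemma~\ref{lem:secure} adapts arguments for encryption under key leakage \citep{naor,dodis,alwen}. Learning by posterior sampling in the absence of one-way functions originates with Impagliazzo and Levin \citep{il90}; see also \citep{hirahara}.

\section{Main results}

\subsection{Notations and definitions}

We consider binary classification on $\mathbb{R}^d$. Logarithms are natural unless a base is shown, and $f_w(x)=\sign\ip{w}{x}$ with $\sign 0=1$.

\begin{defn}
(Standard and robust risk). For a distribution $P$ on $\mathbb{R}^d\times\{\pm1\}$, the standard risk and the $\epsilon$-robust risk of a classifier $f$ are
\[
R_P(f)=\Prob[f(x)\ne y],\qquad
R^\epsilon_P(f)=\Prob\big[\exists x':\ \norm{x'-x}_\infty\le\epsilon,\ f(x')\ne y\big].
\]
\end{defn}

The lower bound of \citep{schmidt} draws the unknown parameter from a prior. We do the same, and require that data can be generated efficiently.

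\begin{defn}
(Task family). A task family consists of two randomized algorithms that run in time polynomial in an index $n$. The first draws a secret string $\theta$. The second, given $\theta$, draws an example from a distribution $P_\theta$ with rational inputs. The risk of a \emph{learner} is the risk of its output under $P_\theta$, averaged over $\theta$, the i.i.d.\ training examples and the learner's coins.
\end{defn}

A learner is \emph{efficient} if randomized circuits of polynomial size can carry out its training and evaluate its output on inputs of polynomial bit length. It may know the family and output a classifier of any form. One-way functions are likewise taken to be secure against polynomial-size circuits.

\begin{defn}\label{def:property}
(Unlabeled-data property). A task family has this property if the following holds for every constant $C$, every polynomially bounded $m$, and all $\epsilon,\eta,\alpha$, which may depend on $n$. Suppose that
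\begin{itemize}
\item some learner has standard risk at most $\eta$ from $m$ labeled examples, and
\item some efficient learner has $\epsilon$-robust risk at most $\alpha$ from polynomially many labeled examples.
\end{itemize}
Then some efficient learner has $\epsilon$-robust risk at most $\alpha+2\eta+n^{-C}$, for all large $n$, from $m$ labeled and polynomially many unlabeled examples.
\end{defn}

\subsection{Robust generalization analysis}

We treat arbitrary task families in Section~\ref{sec:general} and linear classifiers in Section~\ref{sec:linear}. Complete proofs are in the appendix.

\subsubsection{General results}\label{sec:general}

If the learner in the conclusion of Definition~\ref{def:property} may be inefficient, every family has the property (Appendix~\ref{app:general}). This is the statistical message of \citep{zhai}. Its computational version is equivalent to the impossibility of cryptography.

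\begin{thm}\label{thm:iff}
Every task family has the unlabeled-data property if and only if infinitely-often one-way functions do not exist.
\end{thm}

In the absence of one-way functions, our learner fits a generative model to all its data and trains robustly on synthetic examples, much as in practice \citep{gowal}. Since one-way functions are believed to exist, we next ask what can be guaranteed regardless. The answer depends on how quickly the standard risk decreases.

\begin{thm}\label{thm:fast}
Suppose that an efficient learner has $\epsilon$-robust risk at most $\alpha$ from $N=\mathrm{poly}(n)$ labeled examples. Suppose also that an efficient learner has standard risk at most $\eta_t$ from $t$ labeled examples, for each $t<N$. Then for every $m\le N$, an efficient learner with $m$ labeled and $N-m$ unlabeled examples has $\epsilon$-robust risk at most
\[
\alpha+\sum_{t=m}^{N-1}\eta_t .
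\]
\end{thm}

If $\eta_t\le t^{-a}$ with $a>1$, the sum is at most $(m-1)^{1-a}/(a-1)$. The number of labels then depends on neither $N$ nor the dimension. For every $a<1$, this fails as badly as possible.

\begin{thm}\label{thm:slow}
Assume that one-way functions exist, and fix $a\in(0,1)$. There are a task family with inputs in $[-1,1]^d$ and a polynomially bounded $N\ge d$ such that the following hold for every fixed $\delta\in(0,1)$ and all large $n$.
\begin{enumerate}
\item[(i)] For every $m\ge1$, a learner running in time $\mathrm{poly}(n,m)$ has standard risk at most $\min\{m^{-a},1/n\}$ from $m$ labeled examples.
\item[(ii)] An inefficient learner has $\frac12$-robust risk $o(1)$ from $d$ unlabeled examples.
\item[(iii)] An efficient learner has $\frac12$-robust risk $o(1)$ from $\lceil(1+\delta)N\rceil$ labeled examples.
\item[(iv)] Every efficient learner with at most $(1-\delta)N$ labeled and polynomially many unlabeled examples has $\frac12$-robust risk at least $\frac12-o(1)$.
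\end{enumerate}
If only infinitely-often one-way functions are assumed, (iv) holds for each learner along an infinite sequence of $n$.
\end{thm}

\subsubsection{Learning linear classifiers}\label{sec:linear}

The robust classifier in Theorem~\ref{thm:slow} is a cryptographic circuit, and its supervised learner is specially designed. In this subsection, we show that the obstruction also appears for linear classifiers, where the learners are the ordinary ones.

\begin{defn}
(Unit margin). A distribution on $[-\sigma,\sigma]^d\times\{\pm1\}$ has unit margin if some $w^*$ with $\norm{w^*}_1=1$ satisfies $y\ip{w^*}{x}\ge1$ almost surely.
\end{defn}

In that case $f_{w^*}$ has zero $\epsilon$-robust risk for every $\epsilon<1$. Our lower bound allows the learner considerably more than unlabeled data and random labels.

\begin{defn}\label{def:teacher}
($\ell$ bits of supervision). The learner receives a circuit, specified with the family, that samples exactly from the input marginal of $P_\theta$. It then sends $\ell$ adaptively chosen messages to a teacher and receives one bit in reply to each. The teacher is any efficient algorithm that knows $\theta$, and it may be designed together with the learner.
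\end{defn}

In our family the label is an efficiently computable function of $x$ and $\theta$. So this model includes $\ell$ random labeled examples with any polynomial amount of unlabeled data. It also includes active learning, membership queries and comparisons.

\begin{assump}\label{as:lwe}
(Subexponential Learning with Errors, LWE \citep{regev}). There are a constant $\beta\in(\frac12,1)$, efficiently computable odd primes $q=q(n)$ with $n^3\le q\le\mathrm{poly}(n)$, and efficiently samplable distributions $\chi$ on $\Z\cap[-q/n^3,q/n^3]$ with the following property. Let $M=\lceil(n+3)\log_2q\rceil$. Let $A\in\Z_q^{n\times M}$, $s\in\Z_q^n$ and $c\in\Z_q^M$ be uniform, and let $e\sim\chi^M$. For all large $n$, no circuit of size $2^{n^\beta}$ distinguishes $(A,A^\top s+e)$ from $(A,c)$ with advantage greater than $1/n$.
\end{assump}

A standard choice is $q\approx n^4$ with a truncated discrete Gaussian of width about $\sqrt n$. Regev's quantum reduction \citep{regev} relates this problem to worst-case lattice problems, and known attacks are consistent with every $\beta<1$. Our main theorem, in which the family is indexed by $d$, is as follows.

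\begin{thm}\label{thm:main}
Suppose Assumption~\ref{as:lwe} holds. Fix $\gamma\in(0,\frac12]$ and $\kappa\in(0,2-1/\beta)$. Put $\sigma=\lfloor d^\gamma\rfloor$ and $\eta=\exp(-(\log d)^\kappa)$, and let $\tau$ be any power of two in $[2^{-d},\frac12]$. There are a task family of unit-margin distributions on $[-\sigma,\sigma]^d\times\{\pm1\}$ and a number $B=\sigma^{2-o(1)}$ such that, for all large $d$:
\begin{enumerate}
\item[(i)] From \textbf{one labeled example} $(x,y)$, the classifier $f_{yx}$ has standard risk at most $3\eta$.
\item[(ii)] From \textbf{one labeled example} and $u$ unlabeled examples, an inefficient learner has $\frac12$-robust risk at most $6\eta+6\sigma\sqrt{\log(2d)/u}$.
\item[(iii)] From $m$ labeled examples, a linear program has $\frac12$-robust risk at most $6\sigma\sqrt{\log(2d)/m}$.
\item[(iv)] \textbf{Every efficient learner} with $\ell$ bits of supervision has $\tau$-robust risk, and hence $\frac12$-robust risk, at least
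\[
\tfrac12-\sqrt{\ell/B}-o(1).
\]
\end{enumerate}
\end{thm}

Part (i) uses the one-example estimator of \citep{schmidt}, and part (ii) is the analogue of Theorem~4 of \citep{zhai}. By (iii) and (iv), the number of labels that efficient learners need for robust risk $1\%$ is $\sigma^{2\pm o(1)}$, with or without unlabeled data. This is $d^{1/2\pm o(1)}$ when $\gamma=\frac14$ and $d^{1\pm o(1)}$ when $\gamma=\frac12$. Part (iii) holds for every unit-margin distribution, so no construction can have a larger exponent.

Efficient standard learning of this family has a label complexity independent of $d$ at \emph{every} target risk $\alpha$. If $\alpha\ge3\eta$, one label is enough. Otherwise $\log d<(\log(3/\alpha))^{1/\kappa}$, and (iii) uses $\exp(O((\log(3/\alpha))^{1/\kappa}))$ labels. The four statements also hold for every $\ell_p$ norm, because an $\ell_p$ ball lies inside the $\ell_\infty$ ball of the same radius and our attack changes one coordinate.

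\paragraph{Proof sketch}
Each example contains a bit $b$ twice. One copy is in the clear, in a coordinate of size $\tau$. The other is encrypted under one of $B$ independent keys. The label is a low-degree approximation to the decryption, so it is linear in tensor features and usually equals $b$. A Hadamard code combines the keys at a cost of only $\sqrt B$ in the margin. Once the adversary erases the clear copy, the learner must decrypt, and $o(B)$ bits of supervision say almost nothing about a typical key.

We now give the construction exactly. Fix $\nu$ with $1/\beta<\nu<2-\kappa$. Take the parameters of Assumption~\ref{as:lwe} at $n=\lceil(\log d)^\nu\rceil$, and put
\[
D=\Big\lceil\sqrt{8M\log(2/\eta)}\Big\rceil,\qquad \Lambda=\big(q(2D+4M+4)\big)^{2D}.
\]
Let $B$ be the largest power of two that is at most $\sigma^2/\Lambda^3$. Let $h_1,\dots,h_B\in\{\pm1\}^B$ be the orthogonal rows of the Sylvester--Hadamard matrix.

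The secret $\theta$ consists of a uniform $A\in\Z_q^{n\times M}$ and independent uniform keys $k_1,\dots,k_B\in\{\pm1\}^M$. The \emph{public key} is $\mathrm{pk}=(A,p_1,\dots,p_B)$, where $p_j=Ak_j\bmod q$. To draw an example, choose $j\in\{1,\dots,B\}$, $b\in\{\pm1\}$, $s\in\Z_q^n$ and $\xi\in\Z\cap[-q/8,q/8]$ uniformly, and choose $e\sim\chi^M$, all independently. Set
\begin{equation}\label{eq:enc}
c=A^\top s+e,\qquad c_0=\ip{p_j}{s}+\xi+\tfrac{q-1}{2}\,\I[b=-1]\pmod q,
\end{equation}
with representatives in $(-q/2,q/2)$. Let $v=(1,c_0/q,c/q)\in[-1,1]^{M+2}$. Let $t=c_0-\ip{k_j}{c}$, computed over the integers. The example is
\begin{equation}\label{eq:example}
x=\big(\sigma\,h_j\otimes v^{\otimes2D},\ \tau b,\ 0,\dots,0\big),\qquad
y=\sign Q(t),\qquad Q(t)=\prod_{i=1}^{D}\big((2i-1)^2q^2-16t^2\big).
\end{equation}
Generating $x$ requires only $\mathrm{pk}$. This procedure, with $\mathrm{pk}$ written into it, is the circuit given to the learner in Definition~\ref{def:teacher}. The analysis consists of three lemmas, each for large $d$.

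\begin{lem}\label{lem:agree}
Over the draw of $\theta$ and of an example, $\Prob[y\ne b]\le\eta$.
\end{lem}

\begin{lem}\label{lem:margin}
We have $B=\sigma^{2-o(1)}$, and $x$ in (\ref{eq:example}) fits in $[-\sigma,\sigma]^d$. For every $\theta$, the distribution $P_\theta$ has unit margin, with a witness $w^*$ computable from $\theta$ in time $\mathrm{poly}(d)$.
\end{lem}

\begin{lem}\label{lem:secure}
Let $g$ be the output of an efficient learner with $\ell$ bits of supervision. Draw a fresh example, and let $z$ be its input with the coordinate $\tau b$ set to zero. Then $\Prob[g(z)\ne b]\ge\frac12-\sqrt{\ell/B}-o(1)$.
\end{lem}

\section{Algorithm and guarantees}\label{sec:algorithm}

\subsection{Self-training algorithm}

The learners in parts (ii) and (iii) of Theorem~\ref{thm:main} know nothing about the construction. Both are instances of Algorithm~\ref{alg:self}, a linear form of robust self-training \citep{carmon,uesato}. We use two losses,
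\[
\psi_{\mathrm{hinge}}(r)=2\max\{0,1-r\},\qquad \psi_{\mathrm{ramp}}(r)=\min\{1,\psi_{\mathrm{hinge}}(r)\}.
\]
The hinge loss gives a linear program. The ramp loss gives a nonconvex problem.

\begin{algorithm}[h]
\caption{Robust self-training of a linear classifier}\label{alg:self}
\begin{algorithmic}[1]
\State \textbf{Input}: Classifier $f$. Unlabeled examples $x_1,\dots,x_u$. Loss $\psi$.
\State Assign the pseudo-labels $\hat y_i=f(x_i)$.
\State Find $\hat w$ minimizing $\frac1u\sum_{i}\psi(\hat y_i\ip{w}{x_i})$ over $\norm{w}_1\le1$, and return $f_{\hat w}$.
\end{algorithmic}
\end{algorithm}

\subsection{When unlabeled data helps}

The next bound follows from the usual surrogate-loss analysis (compare \citep{birnbaum}).

\begin{thm}\label{thm:alg}
Let $P$ be any unit-margin distribution on $[-\sigma,\sigma]^d\times\{\pm1\}$ with witness $w^*$. Fix $f$, and put $\Delta=6\sigma\sqrt{\log(2d)/u}$. Algorithm~\ref{alg:self} satisfies
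\begin{align*}
\E R_P^{1/2}(f_{\hat w})&\le 2R_P(f)+\Delta&&\text{with the ramp loss},\\
\E R_P^{1/2}(f_{\hat w})&\le 5\,\E\big[\I[f(x)\ne y]\,|\ip{w^*}{x}|\big]+\Delta&&\text{with the hinge loss}.
\end{align*}
\end{thm}

\paragraph{Remark}
The first term of the hinge bound is at most $5\sqrt{R_P(f)\,\E\ip{w^*}{x}^2}$. Unlabeled data can therefore be used efficiently whenever the robust score has a bounded second moment. The term is also at most $5\sigma R_P(f)$, so a pseudo-label error of $o(1/\sigma)=\exp(-\Theta(\log d))$ is always sufficient. In contrast, if Assumption~\ref{as:lwe} holds for every $\beta<1$, Theorem~\ref{thm:main} shows that an error of $\exp(-(\log d)^\kappa)$ is insufficient for every $\kappa<1$.

\section{Conclusion}

In this paper, we showed that exchanging labels for unlabeled data in robust learning has a computational cost. The exchange is always possible in polynomial time only if one-way functions do not exist. Under LWE it fails for linear classifiers, where an exact generative model of the inputs does not improve the supervised exponent of the label complexity. Our lower bounds are conditional, and Theorem~\ref{thm:iff} shows that a cryptographic assumption is necessary. They concern constructed distributions and do not contradict the gains observed on image data. We leave open the boundary case $a=1$, and whether a pseudo-label error of $\sigma^{-c}$ with $0<c<1$ suffices for efficient robust learning of linear classifiers.

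\appendix

\section{Background on cryptography and generalization}

We write $\TV$ for total variation distance and use Pinsker's inequality $\TV\le\sqrt{\mathrm{KL}/2}$. A polynomial-time function is \emph{one-way} if, for every efficient inverter and every $C$, the inverter succeeds on the image of a uniform $n$-bit input with probability below $n^{-C}$ for all large $n$. It is \emph{infinitely-often} one-way if this is required only for infinitely many $n$. We use four known results.

\begin{fact}\label{fact:invert}
(\citep{il89}). Suppose that infinitely-often one-way functions do not exist. Let $G$ be a polynomial-time function of a uniform string $\omega$ of length $\mathrm{poly}(n)$. For every $C$ there is an efficient algorithm $\mathrm{Inv}$ such that, for all large $n$, the laws of $(\omega,G(\omega))$ and $(\mathrm{Inv}(G(\omega)),G(\omega))$ are within $n^{-C}$ in total variation.
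\end{fact}

\begin{fact}\label{fact:prf}
(\citep{hill,ggm}). If one-way functions exist, there are polynomial-time functions $F_k:\{0,1\}^n\to\{\pm1\}$, with key length $n\le\lambda\le\mathrm{poly}(n)$, such that every efficient oracle algorithm distinguishes $F_k$, for uniform $k$, from a uniformly random function with advantage $o(1)$. With infinitely-often one-way functions, this holds for each algorithm along an infinite sequence of $n$.
\end{fact}

\begin{fact}\label{fact:lhl}
(Leftover hash lemma \citep{hill}). Let $q$ be an odd prime, and let $H\in\Z_q^{r\times M}$, $k\in\{\pm1\}^M$ and $U\in\Z_q^r$ be independent and uniform. The laws of $(H,Hk)$ and $(H,U)$ are within $\frac12\sqrt{q^r/2^M}$ in total variation.
\end{fact}

\begin{fact}\label{fact:rad}
(Lemmas 26.2, 26.9 and 26.11 in \citep{ssbd}). If $\psi$ is $2$-Lipschitz and $v,v_1,\dots,v_u\in[-\sigma,\sigma]^d$ are i.i.d., then
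\[
\E\sup_{\norm{w}_1\le1}\Big(\E\psi(\ip{w}{v})-\frac1u\sum_{i=1}^u\psi(\ip{w}{v_i})\Big)\le4\sigma\sqrt{\frac{2\log(2d)}{u}}.
\]
\end{fact}

\section{Proofs of the general results}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Suppose that infinitely-often one-way functions exist. The family of Theorem~\ref{thm:slow}, proved below, satisfies the hypotheses of Definition~\ref{def:property} with $m=1$, $\epsilon=\frac12$, $\eta=1/n$ and $\alpha=o(1)$. By part (iv), it violates the conclusion.

Conversely, suppose that they do not exist, and take a family satisfying the hypotheses of Definition~\ref{def:property}. Encode $\theta$ with $K=\mathrm{poly}(n)$ bits, and let $\mu_\theta$ be the input marginal of $P_\theta$. Let $u$ be a power of two. Let $Z_t$ consist of the $m$ labeled examples and the first $t$ unlabeled examples $x_1,\dots,x_t$.

Consider the following ideal learner. It picks $t$ uniformly from $\{0,\dots,u-1\}$ and draws $\theta'$ from the posterior law of $\theta$ given $Z_t$. It then generates labeled examples from $P_{\theta'}$, runs the supervised robust learner on them, and returns the result $g$. The triples $(\theta,t,Z_t)$ and $(\theta',t,Z_t)$ have the same law. In particular $\theta'$ follows the prior, so $\E R^\epsilon_{P_{\theta'}}(g)\le\alpha$.

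We first compare the marginals. Let $\bar\mu_t=\E[\mu_\theta\mid Z_t]$. The chain rule gives
\[
\sum_{t=0}^{u-1}\E\,\mathrm{KL}(\mu_\theta\,\|\,\bar\mu_t)=\sum_{t=0}^{u-1}I(\theta;x_{t+1}\mid Z_t)\le H(\theta)\le K.
\]
By Pinsker's and Jensen's inequalities, $\E\,\TV(\mu_\theta,\bar\mu_t)\le\sqrt{K/(2u)}$ for uniform $t$. The same holds for $\theta'$. Hence $\E\,\TV(\mu_\theta,\mu_{\theta'})\le\sqrt{2K/u}$.

We next compare the labels. Let $f$ be the output of the standard learner on the $m$ labeled examples, with independent coins. It is used only in the analysis. The pairs $(\theta,f)$ and $(\theta',f)$ have the same law. Replacing $y$ by $f(x)$ moves a distribution $P$ by at most $R_P(f)$ in total variation. Therefore
\[
\E\,\TV(P_\theta,P_{\theta'})\le\E\big[R_{P_\theta}(f)+\TV(\mu_\theta,\mu_{\theta'})+R_{P_{\theta'}}(f)\big]\le2\eta+\sqrt{2K/u}.
\]
For each $g$, the robust risk is the probability of a fixed set of examples. It follows that
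\[
\E R^\epsilon_{P_\theta}(g)\le\alpha+2\eta+\sqrt{2K/u}.
\]
So far we have used no computational assumption.

Finally, apply Fact~\ref{fact:invert} with error $n^{-C-1}$ to the function that maps the coins generating $\theta$, $t$ and the examples to $(t,Z_t)$. Compute $\theta'$ from the coins returned by the inverter. Its conditional law given $(t,Z_t)$ is within $n^{-C-1}$ of the posterior on average. In both the ideal and the efficient versions, $\theta'$ is independent of $\theta$ given $(t,Z_t)$. So the risk changes by at most $n^{-C-1}$. Choosing a polynomial $u\ge8Kn^{2C}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Start with the $m$ labeled examples. For $t=m,\dots,N-1$, run the standard learner on the current $t$ examples, use its output to label the next unlabeled example, and append that example. Run the robust learner on the resulting $N$ examples.

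For the analysis, reveal the true labels of all $N$ examples. Let $f_t$ be the output of the standard learner, with the same coins, on the first $t$ correctly labeled examples. Then $\Prob[f_t(x_{t+1})\ne y_{t+1}]\le\eta_t$. If none of these events occurs for $m\le t<N$, induction on $t$ shows that our procedure assigns every label correctly. Its output then equals that of the supervised robust learner. Since risks lie in $[0,1]$, a union bound proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $F$ and $\lambda$ from Fact~\ref{fact:prf}. Put $L=\lambda^2$ and $d=L+2$. Let $\rho$ be the largest power of two that is at most $(4L)^{-1/(1-a)}$, and let $N=L/\rho$. The secret is a uniform $\theta\in\mathbb{F}_2^L$, and $k$ denotes its first $\lambda$ bits.

To draw an example, choose $r\in\mathbb{F}_2^L$ uniformly and write $\bar r=((-1)^{r_i})_{i\le L}$. The example is \emph{rare} with probability $\rho$ and \emph{common} otherwise:
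\[
\begin{array}{lll}
\text{rare:}& y=(-1)^{\ip{r}{\theta}},& x=(1,\bar r,0),\\[2pt]
\text{common:}& y=F_k(r_1,\dots,r_n),& x=(-1,\bar r,y/2).
\end{array}
\]
A perturbation of size $\frac12$ preserves the signs of the first $L+1$ coordinates. Knowledge of $\theta$ therefore gives an efficient classifier with zero $\frac12$-robust risk.

\emph{Part (i).} Each rare labeled example gives a linear equation in $\theta$. If these equations have rank $L$, solve them and output the perfect classifier. Otherwise output the sign of the last coordinate, which has standard risk at most $\rho$. A fixed nonzero vector is orthogonal to all the rare vectors $r$ with probability $(1-\rho/2)^m$. By a union bound, the risk is at most
\[
\rho\min\{1,\,2^Le^{-\rho m/2}\}\le\rho\le1/n.
\]
If $m\le4L/\rho$, then $\rho\le(\rho/4L)^a\le m^{-a}$, because $\rho^{1-a}\le(4L)^{-a}$. If $m>4L/\rho$, the risk is at most $\rho e^{-\rho m/4}\le4/m\le m^{-a}$ for large $n$.

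\emph{Part (ii).} A common input displays its own label. Search for a key $k'$ that agrees with all common inputs among the $d$ unlabeled examples. Classify by recovering $r$ from the signs and applying $F_{k'}$. A key that is wrong on common examples of total probability greater than $2/\lambda$ survives with probability at most $e^{-2d/\lambda}\le e^{-2\lambda}$. The robust risk is therefore at most $\rho+2/\lambda+2^\lambda e^{-2\lambda}=o(1)$.

\emph{Part (iii).} By a Chernoff bound, there are at least $(1+\delta/2)L$ rare examples with probability $1-o(1)$. They then have rank $L$ except with probability at most $2^{-\delta L/2}$. So the learner of part (i) has robust risk $o(1)$.

\emph{Part (iv).} With probability $1-o(1)$, at most $(1-\delta/2)L$ labeled examples are rare. Restrict their vectors $r$ to the last $L-\lambda$ coordinates. The restrictions are then linearly independent except with probability at most $2^{\lambda-\delta L/2}=o(1)$. The last $L-\lambda$ bits of $\theta$ affect only the labels of rare examples. Hence, when the restrictions are independent, those labels are independent fair signs given $k$ and all the inputs. Replacing them by fair signs changes the joint law of $k$ and the training data by $o(1)$.

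Test the learner on a fresh common example with the last coordinate set to zero, which is a perturbation of size $\frac12$. The modified experiment can be run efficiently with only oracle access to $F_k$. By Fact~\ref{fact:prf}, replacing $F_k$ by a random function changes the error probability by $o(1)$, along an infinite sequence in the infinitely-often case. The test prefix $(r_1,\dots,r_n)$ occurs in the training data with probability at most $\mathrm{poly}(n)2^{-n}$. If it does not occur, the test label is a fair sign independent of the prediction. The robust risk is thus at least $(1-\rho)(\frac12-o(1))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We have $M=O(n\log n)$. Since $\kappa<1<\nu$, we also have $\log(2/\eta)=O(n)$, and so $D\le\mathrm{poly}(n)$. Uniform draws from $\Z_q$ and from the range of $\xi$ are implemented with fair coins, within their ranges and with error $2^{-d}$. This affects only the $o(1)$ term of Lemma~\ref{lem:secure}, and we treat these draws as exact.

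We begin by showing that the polynomial $Q$ usually decrypts correctly.

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
From (\ref{eq:enc}) and $p_j=Ak_j$,
\[
t\equiv\xi-\ip{k_j}{e}+\tfrac{q-1}2\,\I[b=-1]\pmod q.
\]
For large $n$, we have $|\xi-\ip{k_j}{e}|+\frac12\le q/8+Mq/n^3+\frac12<q/4$. Hence $\sign\cos(2\pi t/q)=b$ always.

The positive zeros of $\cos(2\pi t/q)$ are the points $(2i-1)q/4$, and they are simple. The polynomial $Q$ is even and positive at zero. Its positive zeros are the first $D$ of these points, and they are also simple. So $y=b$ whenever $|t|<(2D+1)q/4$.

Since $|c_0|\le q/2$, the event $y\ne b$ implies $|\ip{k_j}{c}|\ge(2D-1)q/4\ge Dq/4$. The vector $c$ depends only on $(A,s,e)$, so it is independent of $k_j$. Moreover $\norm{c}_2^2\le Mq^2/4$. Hoeffding's inequality over $k_j$ gives
\[
\Prob[y\ne b]\le2\exp\Big(-\frac{(Dq/4)^2}{2\cdot Mq^2/4}\Big)=2\exp\Big(-\frac{D^2}{8M}\Big)\le\eta.\qedhere
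\]
\end{proof}

Next, we show that one linear classifier has a margin on every example, including those on which $y\ne b$.

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Since $\nu+\kappa<2$,
\[
\log\Lambda=O(D\log n)=O\big((\log d)^{(\nu+\kappa)/2}(\log\log d)^{3/2}\big)=o(\log d).
\]
As $\sigma^2/(2\Lambda^3)\le B\le\sigma^2/\Lambda^3$, we get $B=\sigma^{2-o(1)}$. The tensor $v^{\otimes2D}$ has $(M+2)^{2D}\le\Lambda$ entries, all in $[-1,1]$. So $x$ uses at most $B\Lambda+1\le\sigma^2/\Lambda^2+1\le d$ coordinates, and it can be generated in time $\mathrm{poly}(d)$.

The polynomial $Q(t)$ is the product of the $2D$ factors $(2i-1)q\pm4t$. For fixed $k_j$, each factor is a linear form in $v$ whose coefficients have $\ell_1$ norm at most $q(2D+4M+4)$. Let $w_j$ be the tensor product of these coefficient vectors. Then
\[
\ip{w_j}{v^{\otimes2D}}=Q(t),\qquad\norm{w_j}_2\le\norm{w_j}_1\le\Lambda.
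\]
Put $w=\sum_{j}h_j\otimes w_j$, padded with zeros. Orthogonality of the $h_j$ gives $\ip{w}{x}=\sigma B\,Q(t)$ and $\norm{w}_2^2=B\sum_j\norm{w_j}_2^2\le B^2\Lambda^2$. By the Cauchy--Schwarz inequality,
\[
\norm{w}_1\le\sqrt{B\Lambda}\cdot B\Lambda=B\sqrt{B\Lambda^3}\le B\sigma.
\]
Because $q$ is odd and $t$ is an integer, $Q(t)$ is an odd integer. Thus $w\ne0$ and $y\ip{w}{x}=\sigma B|Q(t)|\ge\norm{w}_1$. The vector $w^*=w/\norm{w}_1$ is the required witness, and the formulas above compute it in time $\mathrm{poly}(d)$.
\end{proof}

It remains to show that a short interaction does not teach the learner to decrypt. The reduction must be able to run the teacher, so we arrange for it to know all the keys.

\begin{proof}[Proof of Lemma~\ref{lem:secure}]
Let $\omega$ be the learner's coins and $T\in\{0,1\}^\ell$ the teacher's replies. The classifier $g$ is a function of $(\mathrm{pk},\omega,T)$. The test input $z$ is an efficiently computable function of $(j,c,c_0)$. We leave training unchanged and modify the test ciphertext in four steps, bounding the change in $\Prob[g(z)\ne b]$ each time.

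\emph{Step 1: encrypt with the secret key.} Replace $c_0$ by
\begin{equation}\label{eq:hyb}
c_0=\ip{k_j}{c}+\xi+\tfrac{q-1}2\,\I[b=-1]\pmod q.
\end{equation}
Since $\ip{k_j}{c}\equiv\ip{p_j}{s}+\ip{k_j}{e}$, this amounts to shifting $\xi$ by at most $Mq/n^3$. The variable $\xi$ is uniform on at least $q/8$ consecutive integers and is independent of the other draws. The change is therefore at most $8M/n^3$.

\emph{Step 2: make $c$ uniform.} Given a pair $(A,c)$, a circuit can draw $k_1,\dots,k_B$ and simulate both the learner and the teacher. It can then draw $(j,b,\xi)$, form $c_0$ by (\ref{eq:hyb}), and test whether $g(z)\ne b$. Its size is $\mathrm{poly}(d)$, which is less than $2^{n^\beta}$ for large $d$ because $\nu\beta>1$. By Assumption~\ref{as:lwe}, replacing $c=A^\top s+e$ by an independent uniform vector changes the probability by at most $1/n$.

\emph{Step 3: resample the key.} In (\ref{eq:hyb}), replace $k_j$ by a fresh draw $k'$ from the uniform distribution on $\{k\in\{\pm1\}^M:Ak\equiv p_j\}$. Given $(\mathrm{pk},\omega)$, the keys $k_1,\dots,k_B$ are independent, and each is uniform on its own solution set. Independence gives
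\[
\sum_{j=1}^BI(k_j;T\mid\mathrm{pk},\omega)\le I(k_1,\dots,k_B;T\mid\mathrm{pk},\omega)\le\ell\log2.
\]
The $j$th summand is the KL divergence from the law of $(\mathrm{pk},\omega,T,k_j)$ to that of $(\mathrm{pk},\omega,T,k')$. The variables $(j,b,\xi,c)$ are independent of training, and $j$ is uniform. By Pinsker's and Jensen's inequalities, the change is at most $\sqrt{\ell\log2/(2B)}\le\sqrt{\ell/B}$.

\emph{Step 4: make the mask uniform.} Replace $\ip{k'}{c}\bmod q$ by an independent uniform $U\in\Z_q$. Fix $j$. The tuple $(A,c,p_j,\ip{k'}{c})$ has the law of $(A,c,Ak,\ip{k}{c})$ for an independent uniform $k\in\{\pm1\}^M$. Apply Fact~\ref{fact:lhl} to $A$ with the row $c^\top$ appended. This tuple is within $\frac12\sqrt{q^{n+1}/2^M}\le1/(2q)$ of uniform, and hence so is $(A,c,p_j,U)$. The two tuples are therefore within $1/q$ of each other. In both experiments, $(\mathrm{pk},\omega,T)$ has the same conditional law given $(A,p_j)$, and it is conditionally independent of $c$ and the mask. So the change is at most $1/q$.

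After Step 4, $c_0$ is uniform and independent of $(g,j,c,b)$. Thus $b$ is independent of $g(z)$, and the error probability is exactly $\frac12$. In the original experiment it is at least
\[
\frac12-\sqrt{\frac{\ell}{B}}-\frac{8M}{n^3}-\frac1n-\frac1q.\qedhere
\]
\end{proof}

We can now assemble the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:margin} gives the unit margin and the size of $B$.

For (i), let $(x,y)$ be the training example and $(x',y')$ the test example, with indices $j,j'$ and bits $b,b'$. If $j\ne j'$, orthogonality gives $\ip{yx}{x'}=y\tau^2bb'$. If also $y=b$ and $y'=b'$, the prediction is correct. By Lemma~\ref{lem:agree}, the risk is at most $2\eta+1/B$. This is at most $3\eta$ for large $d$, because $B=d^{2\gamma-o(1)}$ and $\kappa<1$.

For (ii), run Algorithm~\ref{alg:self} with $f=f_{yx}$ and the ramp loss. Apply Theorem~\ref{thm:alg} conditionally on $\theta$ and the labeled example, and then use (i).

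For (iii), run Algorithm~\ref{alg:self} with the hinge loss on the true labels. This is the case $f=f_{w^*}$ of Theorem~\ref{thm:alg}, in which the first term vanishes.

For (iv), the point $z$ of Lemma~\ref{lem:secure} satisfies $\norm{z-x}_\infty=\tau$. By Lemmas~\ref{lem:agree} and~\ref{lem:secure},
\[
\E R^\tau_{P_\theta}(g)\ge\Prob[g(z)\ne y]\ge\Prob[g(z)\ne b]-\eta\ge\tfrac12-\sqrt{\ell/B}-o(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Let $\mathcal L(w)=\E\,\psi(f(x)\ip{w}{x})$, and let $\hat{\mathcal L}$ be its empirical version. Both losses are $2$-Lipschitz. Since $\E\hat{\mathcal L}(\hat w)\le\E\hat{\mathcal L}(w^*)=\mathcal L(w^*)$, Fact~\ref{fact:rad} with $v=f(x)x$ gives
\[
\E\mathcal L(\hat w)\le\mathcal L(w^*)+\Delta.
\]
A perturbation of size $\frac12$ changes $\ip{\hat w}{x}$ by at most $\frac12$. So $f_{\hat w}$ is robustly correct whenever $f(x)=y$ and $f(x)\ip{\hat w}{x}>\frac12$. Both losses are nonnegative, and both are at least $1$ on $(-\infty,\frac12]$. Hence
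\[
R_P^{1/2}(f_{\hat w})\le R_P(f)+\mathcal L(\hat w).
\]
The loss of $w^*$ is zero when $f(x)=y$. When $f(x)\ne y$, its ramp loss is $1$, which proves the first bound. Its hinge loss is then $2+2|\ip{w^*}{x}|$, so
\[
R_P(f)+\mathcal L(w^*)=\E\big[\I[f(x)\ne y]\,(3+2|\ip{w^*}{x}|)\big].
\]
Since $|\ip{w^*}{x}|\ge1$ almost surely, the second bound follows.
\end{proof}

\end{document}
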